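# Minimax Tracking of a Cohort of Strategies That React to Their Own Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the distribution of current strategies in a cohort can be estimated when each member learns from its own outcomes. There are $N$ independent individuals with $k$ actions. Each is observed for $T\ge1/\Delta$ rounds through a known channel of full column rank, under a known schedule whose visit probabilities are at least $\delta$. A strategy moves by at most $\Delta$ per round, and at most $\gamma\le\Delta$ of each step may depend on earlier outcomes. For all sufficiently small $\Delta$ and every $N$ and $\gamma$, we prove that the minimax Wasserstein error is

$$\Big(\frac{\Delta}{J_*^2}\Big)^{1/3},\qquad J_*=\min\Big\{M,\ \log\frac{eM\Delta}{\gamma}\Big\},\qquad M=\min\Big\{\log\big(e+N\Delta^{(k-1)/3}\big),\ \frac1\Delta\Big\},$$

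up to constants depending only on the channel and $\delta$. Feedback does not change the rate $\Delta^{1/3}$ for one individual, but it removes almost all the benefit of a cohort. Without feedback, a large enough cohort achieves error of order $\Delta$. With unrestricted feedback, the improvement on $\Delta^{1/3}$ grows only doubly logarithmically in $N$ and stops at a factor $\log^{2/3}(1/\Delta)$. The lower bound constructs a population whose small reactions cancel, in the law of the data, the evidence of its own heterogeneity.

## 1 Two Classical Benchmarks

Two known rates frame the problem.

*One moving individual.* Suppose a strategy drifts by $\Delta=L/T$ per round. An average over $w$ rounds has bias $w\Delta$ and noise $w^{-1/2}$, so the best window gives error $\Delta^{1/3}$. Mazzetto and Upfal [7] prove that this is the minimax rate under direct observation. Mannen [6] obtains it, up to a logarithm, through a known identifiable channel. He notes that his lower bounds take no account of information from other students.

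*Many motionless individuals.* Suppose $N$ coins are each tossed $T$ times. Each bias can be estimated to within $T^{-1/2}$. The *distribution* of the biases can be estimated to within $\max\{1/T,(T\log N)^{-1/2}\}$, provided $N$ exceeds a suitable power of $T$ [10, 13]. A large enough cohort therefore improves the exponent. The reason is that a product of $j$ tosses is unbiased for the $j$th power of the bias.

Students and opponents fit neither benchmark. They come in cohorts, and they change in response to what happened to them. Correlation between two answers may then reflect differences between individuals, or a reaction to the first answer. We determine how much of the benefit of a cohort survives.

## 2 An Observation Model for a Cohort

Fix an information set with $k\ge2$ actions. Let $\mathcal S$ be its probability simplex and put $d=k-1$. The norm $\|\cdot\|$ is the $\ell_1$ norm. Lipschitz functions are taken with respect to this norm and are extended to $\mathbb R^k$ when needed.

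An *individual* has a filtration $(\mathcal F_t)$, which may contain private randomness, and $\mathcal F_{t-1}$-measurable strategies $p_t\in\mathcal S$. In round $t$ the modeler sees a visit indicator $V_t$ and, if $V_t=1$, a signal $O_t$ from a finite alphabet. These $\mathcal F_t$-measurable observations form the individual's *record*.

A *cohort* consists of $N$ independent individuals, whose laws may differ. The target and the loss are

$$\mu=\text{the empirical distribution of }p_T^1,\dots,p_T^N,\qquad \mathcal W(\hat\mu,\mu)=\sup_{f\ 1\text{-Lipschitz}}|\hat\mu(f)-\mu(f)|.$$

For $N=1$ this is the problem of tracking a single strategy at the final round.

## 3 Assumptions

**Assumption 1 (Known schedule).** *We have $\Pr(V_t=1\mid\mathcal F_{t-1})=\delta_t\ge\delta>0$, where $\delta_t$ is a known function of the individual's earlier record.*

**Assumption 2 (Identifiable channel).** *Given $\mathcal F_{t-1}$ and $V_t=1$, the signal has law $Bp_t$. The matrix $B$ is known, column-stochastic and of rank $k$.*

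**Assumption 3 (Drift).** *Almost surely, $\|p_{t+1}-p_t\|\le\Delta$ for all $t$.*

**Assumption 4 (Feedback).** *There is an $\mathcal F_0$-measurable plan $\bar p_1,\dots,\bar p_T\in\mathbb R^k$ such that, almost surely for all $t$,*

$$\|(p_{t+1}-p_t)-(\bar p_{t+1}-\bar p_t)\|\le\gamma .$$

When $\gamma=0$, the whole path is fixed before play begins. When $\gamma=\Delta$, Assumption 4 imposes nothing, since a constant plan satisfies it. Assumption 1 permits adaptive schedules, but unlike [6] it requires the visit probabilities to be known.

Call an individual *admissible* if it satisfies Assumptions 1–4. For a given schedule, let

$$R=\inf_{\hat\mu}\ \sup\ \mathbb E\,\mathcal W(\hat\mu,\mu),$$

where the supremum is over cohorts of admissible individuals.

## 4 Main Theorem

**Theorem 1.** *There are $\Delta_0,c,C>0$, depending only on $B$ and $\delta$, with the following property. Let $0<\Delta\le\Delta_0$, $0\le\gamma\le\Delta$, $T\ge1/\Delta$ and $N\ge1$. Put*

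$$M=\min\{\log(e+N\Delta^{d/3}),\,1/\Delta\},\qquad J_*=\min\{M,\ \log(eM\Delta/\gamma)\},$$

*with $J_*=M$ when $\gamma=0$. Under Assumptions 1–4, for every schedule,*

$$c\,(\Delta/J_*^2)^{1/3}\ \le\ R\ \le\ C\,(\Delta/J_*^2)^{1/3}.$$

**Remark 1 (The cost of feedback).** *At $\gamma=\Delta$ we have $J_*=1+\log M$, so unrestricted feedback replaces $M$ by its logarithm. For all sufficiently large $N$ and $\gamma>0$,*

$$R\asymp\max\Big\{\Delta,\ \frac{\Delta^{1/3}}{\log^{2/3}(e/\gamma)}\Big\}.$$

*Thus feedback of size $\gamma=\Delta^s$, for any fixed $s\ge1$, keeps the exponent at $1/3$ however large the cohort is.*

### 4.1 Proof of the Upper Bound

Constants $c,C$ depend only on $B$ and $\delta$ and may change from line to line. We first locate each individual roughly. We then refine the cohort estimate with one of two families of statistics, the first valid for every $\gamma$ and the second designed for weak feedback.

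**Localization.** Let $B^+$ be a left inverse of $B$. Let $Z_t$ be column $O_t$ of $B^+$ divided by $\delta_t$ if $V_t=1$, and let $Z_t=0$ otherwise. Then

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=p_t,\qquad \|Z_t\|\le C.$$

Take a constant $A\ge64$ and an integer $J\ge1$ with $A\Delta J\le1$. Set

$$r=(A\Delta J)^{1/3},\qquad b=\lfloor A/(16r^2)\rfloor,\qquad\text{so that}\quad br^2\ge A/32,\quad b\Delta\le r/(16J).\tag{1}$$

We use only the last $4Jb\le T$ rounds, during which a strategy moves by at most $r/4$.

Average $Z_t$ over the first half of these rounds, which ends at $t_0=T-2Jb$. Let $X$ be the point nearest to this average in a fixed $r/8$-net $\mathcal X\subset\mathcal S$ with $|\mathcal X|\le Cr^{-d}$. Let $\varepsilon$ be the average of $Z_t-p_t$ over the same half, and define

$$y_t=(p_t-X)/r,\qquad D=\max\{1,\ 3/4+2\|\varepsilon\|/r\}.$$

The variable $D$ is $\mathcal F_{t_0}$-measurable. By the triangle inequality, $\|y_t\|\le D-1/8$ for $t>t_0$.

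Azuma's inequality and (1) give $\Pr(D>s)\le2k\exp(-cAJs^2)$ for $s\ge1$, with $c$ independent of $A$. For any prescribed $K$, we can therefore fix $A$ so large that

$$\mathbb E\big[e^{KJD^2};\,D>1\big]\le1,\qquad\text{and hence}\qquad \mathbb E\,e^{KJD^2}\le C^J.\tag{2}$$

We use one sufficiently large $K\ge3$, depending only on $k$.

With $J=1$, the empirical distribution of $X^1,\dots,X^N$ already gives

$$R\le C\Delta^{1/3}.\tag{3}$$

Below, $g$ ranges over the 1-Lipschitz functions on $\mathbb R^k$ with $g(0)=0$, and $\alpha$ ranges over multi-indices with $|\alpha|\le J$. There are at most $C^J$ such indices. The first lemma is a form of local moment matching [2].

**Lemma 1 (reduction to local statistics).** *Suppose each record yields statistics $U_\alpha$ with $\mathbb EU_\alpha^2\le e^{M/2}$. Let $\bar U_\alpha=\mathbb E[U_\alpha\mid\mathcal F_{t_1}]$ for some $t_1\ge t_0$. Suppose there are known coefficients $|c_\alpha(g)|\le C^J$ such that every admissible individual satisfies*

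$$\mathbb E\sup_g\Big|\sum_\alpha c_\alpha(g)\bar U_\alpha-g(y_T)\Big|\le C/J.\tag{4}$$

*If $J\le cM$ for a sufficiently small $c$, then $R\le C(\Delta/J^2)^{1/3}$.*

*Proof.* For 1-Lipschitz $f$, put $g_{f,x}(y)=(f(x+ry)-f(x))/r$ and

$$\hat F(f)=\frac1N\sum_{i=1}^N\Big[f(X^i)+r\sum_\alpha c_\alpha(g_{f,X^i})U^i_\alpha\Big].$$

Let $\hat\mu$ minimize $\sup_f|\hat\mu(f)-\hat F(f)|$ among probability measures on $\mathcal S$. Then $\mathcal W(\hat\mu,\mu)\le2\sup_f|\hat F(f)-\mu(f)|$. By (4), the expectation of this supremum is at most

$$\frac{Cr}{J}+\frac{rC^J}{N}\sum_\alpha\sum_{x\in\mathcal X}\mathbb E\Big|\sum_i\mathbf 1\{X^i=x\}(U^i_\alpha-\bar U^i_\alpha)\Big|.$$

The terms of the innermost sum are independent and centred. By Cauchy–Schwarz, the sum over $x$ is at most $(|\mathcal X|Ne^{M/2})^{1/2}$. Since $M\ge1/c\ge2$, we have $Nr^d\ge N\Delta^{d/3}\ge e^M/2$. The second term is thus at most $rC^Je^{-M/4}\le r/J$. □

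**Lemma 2 (approximation).** *Put $\Omega=J/1000$. Let $h(y)=1$ for $\|y\|\le1$ and $h(y)=e^{J\|y\|}$ otherwise. For each $g$ there is a polynomial $P_g$ of degree at most $J$, whose coefficients have absolute sum at most $C^J$, such that*

$$|P_g(y)-g(y)|\le\frac CJh(y),\qquad|\partial^\alpha P_g(y)|\le\frac CJ(2\Omega)^{|\alpha|}h(y)\quad(|\alpha|\ge1).$$

*Here $C$ depends only on $k$.*

*Proof.* Take a real Schwartz function $\psi$ of integral one whose Fourier transform is supported in $[-1,1]^k$. Let $g_1$ be the convolution of $g$ with $\Omega^k\psi(\Omega\,\cdot)$. Then $|g_1-g|\le C/\Omega$. Bernstein's inequality $\|\partial^\alpha\psi\|_{L^1}\le\|\psi\|_{L^1}$, with one derivative placed on $g$, gives $|\partial^\alpha g_1|\le C\Omega^{|\alpha|-1}$ for derivatives of every positive order.

Let $P_g$ be the degree-$J$ Taylor polynomial of $g_1$ at zero. Its coefficients have absolute sum at most $Ce^{k\Omega}/\Omega$. For $j=|\alpha|\le J$, Taylor's theorem gives

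$$|\partial^\alpha(P_g-g_1)(y)|\le C\Omega^{j-1}\,\frac{(\Omega\|y\|)^{J+1-j}}{(J+1-j)!}.$$

The last fraction is always at most $e^{\Omega\|y\|}$. When $\|y\|\le1$, it is at most $1$ for $j\le J/2$, and at most $e^\Omega\le2^j$ for $j>J/2$. □

**Arbitrary feedback: positive products.** Feedback can bias a product of signed factors heavily. For nonnegative factors it changes the expectation only by a small relative amount. We therefore estimate real exponentials.

The map $\Phi(y)=\frac12(e^{y_a}-1)_{a\le k}$ sends the unit ball into itself, and its inverse on the image is $2e$-Lipschitz. On the unit ball we can thus write $g=2e\,\tilde g\circ\Phi$, where $\tilde g$ is 1-Lipschitz and $\tilde g(0)=0$. Expand

$$2e\,P_{\tilde g}(\Phi(y))=\sum_\alpha c_\alpha(g)e^{\langle\alpha,y\rangle},\qquad\sum_\alpha|c_\alpha(g)|\le C^J.$$

This sum differs from $g(y)$ by at most $C/J$ on the unit ball, and by at most $C^Je^{J\|y\|}$ elsewhere. Both constants depend only on $k$. By (2), every random $y$ with $\|y\|\le D$ satisfies

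$$\mathbb E\sup_g\Big|\sum_\alpha c_\alpha(g)e^{\langle\alpha,y\rangle}-g(y)\Big|\le C/J.\tag{5}$$

Assume that $M$ exceeds a large constant. Choose

$$m=M^{1/4},\qquad J=\lfloor c\log M\rfloor,\qquad u=\lceil1/(mr^2)\rceil.$$

Since $\Delta\le1/M$, we have $Jmr\le CJ^{4/3}M^{-1/12}$, which is as small as we please. In particular $A\Delta J\le1$ and $u\le2/(mr^2)\le b$. Define

$$U_\alpha=\prod_{t=T-u+1}^T\Big(1+\frac{\langle\alpha,Z_t-X\rangle}{ru}\Big).$$

Each factor is within $CJ/(ru)\le CJmr\le1/4$ of one.

Take $t_1=T-u$ and $y=y_{t_1+1}$, which is $\mathcal F_{t_1}$-measurable. For $t>t_1$,

$$\|y_t-y\|\le u\Delta/r\le1/(Jm).$$

Given $\mathcal F_{t-1}$, the mean of the factor at time $t$ therefore lies between the two positive numbers $1+(\langle\alpha,y\rangle\pm1/m)/u$. All factors are positive, so successive conditioning places $\bar U_\alpha$ between the $u$th powers of these numbers. Hence

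$$|\log\bar U_\alpha-\langle\alpha,y\rangle|\le\frac1m+\frac{(JD+1)^2}{u}\le\frac{2D^2}m,\qquad |\bar U_\alpha-e^{\langle\alpha,y\rangle}|\le\frac{e^{3JD^2}}m.$$

Together with (2), (5) and $|g(y_T)-g(y)|\le1/J$, this bounds the left side of (4) by $C/J+C^J/m$. So (4) holds when $c$ is small.

Successive conditioning also gives

$$\mathbb E[U_\alpha^2\mid\mathcal F_{t_1}]\le\Big(1+\frac{2JD}u+\frac{CJ^2}{r^2u^2}\Big)^u\le e^{2JD+CJ^2m}.$$

Thus $\mathbb EU_\alpha^2\le e^{M/2}$. Lemma 1, with (3) covering bounded $M$, yields

$$R\le C\big(\Delta/(1+\log M)^2\big)^{1/3}\qquad\text{for every }\gamma\le\Delta.\tag{6}$$

**Weak feedback: signed sampling.** To estimate a polynomial of degree $J$ we multiply averages from $J$ distinct blocks of time. Using $J$ fixed blocks would incur the drift of the whole window. The next lemma selects the blocks with signed weights, so that the term of order $j$ in the Taylor expansion involves only the $4j$ most recent blocks.

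Given a signed measure $\pi_J$ on $J$-element sets, let $\pi_j$ be the signed measure obtained by deleting $J-j$ elements uniformly at random.

**Lemma 3 (signed sampling).** *If $J$ is a power of two, there is a signed measure $\pi_J$ of total mass one on the $J$-element subsets of $\{1,\dots,2J-1\}$ with the following property. For $1\le j\le J$, the measure $\pi_j$ is supported on subsets of $\{1,\dots,4j\}$, and $\sum_S|\pi_j(S)|\le81^j$.*

*Proof.* Let $\pi_1$ be the point mass at $\{1\}$. Suppose $j$ is a power of two and $\pi_j$ has been constructed on subsets of $\{1,\dots,2j-1\}$. Fix one such set $S$ and put $H=\{2j,\dots,4j-1\}$.

Identify the monomial $x^az^{a'}$ with the uniform distribution on sets having $a$ elements in $S$ and $a'$ in $H$. Deleting a random element then acts as $(\partial_x+\partial_z)/(a+a')$. Consider

$$Q(x,z)=\sum_{i=0}^j\binom{2j}i z^{2j-i}(x-z)^i.$$

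This polynomial is homogeneous of degree $2j$, has degree at most $j$ in $x$, and has coefficients of absolute sum at most $9^j$. It therefore represents a signed measure on $2j$-element sets. After $j$ deletions it becomes

$$\frac{j!}{(2j)!}(\partial_x+\partial_z)^jQ=\sum_{i=0}^j\binom jiz^{j-i}(x-z)^i=x^j,$$

which is the point mass at $S$.

Integrating over $\pi_j$ defines a consistent extension $\pi_{2j}$. By induction, $\sum_S|\pi_j(S)|\le9^{j-1}$ at powers of two. For general $j$, use the least power of two that is at least $j$. It is smaller than $2j$, and deletion does not increase the absolute sum. □

A polynomial $P$ of degree at most $J$ has a unique *polar form* $P^\flat$, the symmetric multi-affine function of $J$ arguments that equals $P$ on the diagonal [8]. For $z=(z_1,\dots,z_{2J})$ with $z_i\in\mathbb R^k$, set

$$\mathcal EP(z)=\sum_S\pi_J(S)\,P^\flat\big((z_i)_{i\in S}\big).$$

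Polarizing Taylor's formula shows that, for *every* centre $y$,

$$\mathcal EP(z)=P(y)+\sum_{j=1}^J\frac1{j!}\sum_S\pi_j(S)\,\nabla^jP(y)\big[(z_i-y)_{i\in S}\big].\tag{7}$$

Divide the last $2Jb$ rounds into blocks of length $b$, numbered backwards from $T$. Let $z_i$ be the average of $(Z_t-X)/r$ on block $i$. Let $U_\alpha$ be $\mathcal EP(z)$ for the monomial $P$ with exponent $\alpha$. Take $t_1=t_0$, and let $c_\alpha(g)$ be the coefficients of $P_g$.

Translate the plan so that $\bar p_{t_0+1}=p_{t_0+1}$. It is then $\mathcal F_{t_0}$-measurable, its steps are at most $2\Delta$, and

$$\|p_t-\bar p_t\|\le2Jb\gamma\le r\gamma/(8\Delta)\qquad(t>t_0).$$

Let $\bar z_i$ be the block averages of $(\bar p_t-X)/r$, and put $y=(\bar p_T-X)/r$. These vectors have norm at most $D$. Given the history before block $i$, the mean of $z_i$ is within $\gamma/\Delta$ of $\bar z_i$, and by (1) the mean of $\|z_i\|^2$ is at most $CD^2$.

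By (7) with centre zero, $U_\alpha$ is a linear combination of products of coordinates from distinct blocks, with total absolute weight at most $81^J$. In each product replace $z_i$ by $\bar z_i$ one block at a time, starting with the most recent. Conditioning on the history before the block being replaced gives

$$\sup_g\Big|\sum_\alpha c_\alpha(g)\bar U_\alpha-\mathcal EP_g(\bar z)\Big|\le(CD)^J\gamma/\Delta.$$

The conditional second-moment bounds and (2) also give $\mathbb EU_\alpha^2\le\mathbb E(CD)^{2J}\le C^J$.

For $i\le4j$ we have $\|\bar z_i-y\|\le2ib\Delta/r\le j/(2J)$. Now apply (7) with centre $y$, together with Lemmas 2 and 3:

$$|\mathcal EP_g(\bar z)-P_g(y)|\le\frac{Ch(y)}J\sum_{j\ge1}\frac{81^j}{j!}\Big(\frac{j\Omega}J\Big)^j\le\frac{Ch(y)}J\sum_{j\ge1}\Big(\frac{81e}{1000}\Big)^j\le\frac{Ch(y)}J.$$

Moreover $\mathbb Eh(y)\le2$ by (2), and $\|y-y_T\|\le\gamma/\Delta$. The left side of (4) is therefore at most $C/J+C^J\gamma/\Delta$. Lemma 1 now gives

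$$R\le C(\Delta/J^2)^{1/3}\quad\text{for every power of two }J\le c\min\{M,\log(\Delta/\gamma)\}.\tag{8}$$

The requirement $A\Delta J\le1$ holds for small $c$ because $M\le1/\Delta$.

**Combining.** We have $J_*\le(1+\log M)+\min\{M,\log(\Delta/\gamma)\}$. The best of (3), (6) and (8) proves the upper bound. ■

## 5 Minimax Lower Bound

We construct two kinds of individual with different distributions of $p_T$ and nearly or exactly the same law of the record. Call $x\in\mathcal S$ *central* if all its coordinates are at least $1/(2k)$, and put $\mathbf v=(\frac12,-\frac12,0,\dots,0)$.

**Proposition 1 (Hidden heterogeneity).** *There are $J_0,c_0,c>0$, depending only on $k$, with the following property. Let $T\ge1/\Delta$, let $J\ge J_0$ be an integer with $\Delta J\le c_0$, let $x$ be central, and put $r=(\Delta J)^{1/3}/(2k)$.*

*There is a 1-Lipschitz function $f$ with values in $[0,r/4]$ that vanishes outside the ball of radius $r/4$ about $x$. In each case below, there are admissible individuals $H^0,H^1$ that stay within distance $r$ of $x$, with $H^0$ free of feedback, such that*

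$$\mathbb E_{H^1}f(p_T)-\mathbb E_{H^0}f(p_T)\ge cr/J.\tag{9}$$

*The laws of their records are within total variation distance $\tau$, where*

- *(a) $\tau=e^{-J}$, for any $\gamma\ge0$;*
- *(b) $\tau=\exp(-2^J/4)$, if $J\ge\log(\Delta/\gamma)$;*
- *(c) $\tau=0$, if $J\ge\log(\Delta/\gamma)$ and $2^J\ge4/\Delta$.*

*Proof.*

**Ramps and likelihoods.** Put $w=\lceil2r/\Delta\rceil$ and $\rho=kr$. For small $c_0$,

$$8J\le w\le T,\qquad\rho\le1/2,\qquad w\rho^2\le J.$$

Every individual plays $x$ until the last $w$ rounds, which we renumber $1,\dots,w$. In round $t$ it has a *label* $\theta_t\in[-1,1]$ and plays

$$p_t=x+r(t/w)\theta_t\mathbf v.$$

Unless otherwise indicated, expectations in this proof refer to the record of the constant strategy $x$. Define

$$\xi_t=V_t\,\frac{rt}w\,\frac{(B\mathbf v)(O_t)}{(Bx)(O_t)},\qquad\lambda_t=\sum_{s\le t}\xi_s,\qquad\mathcal L_t(\theta)=\prod_{s\le t}(1+\theta\xi_s),\qquad\omega_t=2\cosh(\lambda_t/4).$$

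The $\xi_t$ are martingale differences, and $|\xi_t|\le\rho$ because $x$ is central. By Assumption 1, $\mathcal L_t(\theta)$ is the likelihood ratio of the record of an individual with fixed label $\theta$. The expansion of the logarithm and Hoeffding's lemma give

$$|\log\mathcal L_t(z)-z\lambda_t|\le J\quad(z\in\mathbb C,\ |z|\le1),\qquad\mathbb Ee^{s\lambda_t}\le e^{s^2J/2}.\tag{10}$$

**Matching moments.** Let $a\le1/16$ be a small constant, to be fixed below. For $i$ uniform on $\{0,\dots,2J-1\}$, let $\nu^0$ be the law of $a\cos((2i+1)\pi/(2J))$ and let $\nu^1$ be the law of $a\cos(i\pi/J)$. Averaging roots of unity shows that their moments agree through order $2J-1$.

A fixed fraction of the mass of $\nu^1$ lies at distance at least $ca/J$ from the support of $\nu^0$. Take

$$f(p)=\min\Big\{\min_{\theta\in\operatorname{supp}\nu^0}\|p-x-r\theta\mathbf v\|,\ \ (r/4-\|p-x\|)_+\Big\}.$$

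Fixed labels drawn from $\nu^0$ and $\nu^1$ then satisfy (9).

Let $\sigma_t(d\theta)=\mathcal L_t(\theta)(\nu^1-\nu^0)(d\theta)$, and write $\sigma[j]$ for the $j$th moment of a signed measure $\sigma$. By (10) and Cauchy's estimate on $|z|=1/4$, the $i$th coefficient of $z^j\mathcal L_t(z)$ is at most $4^ie^J\omega_t$ in absolute value. Coefficients with $i\le J$ do not contribute to $\sigma_t[j]$, so

$$|\sigma_t[j]|\le2e^J\omega_t\sum_{i>J}(4a)^i\le\eta\,\omega_t,\qquad\eta=(4ea)^J,\quad j\ge0.\tag{11}$$

The total variation distance between the records is $\frac12\mathbb E|\sigma_w[0]|\le\eta e^{J/32}$. This proves (a) when $a$ is small.

**A background population.** For (b) and (c), put $G=\lceil2r/\gamma\rceil$, so that $w\le G\le2e^Jw$. Let $\Gamma=\{i/G:|i|\le G\}$. Choose $J+1$ points of $\Gamma\cap[1/2,1]$ spaced at least $1/(4J)$ apart. These points and their negatives are the *nodes*. Let $\beta$ be the equal mixture of the uniform distributions on $\Gamma$ and on the nodes.

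Under $H^h$, with probability $1/2$ the individual has a fixed label drawn from $\nu^h$. Otherwise it belongs to the *background* and has an initial label drawn from $\beta$. Background labels stay fixed under $H^0$. Under $H^1$ they may move by one grid step after each round, according to a Markov kernel $\mathsf K_t$ that depends on the record so far.

Any such kernels are admissible. The drift per round is at most $r/w+r/G\le\Delta$. The plan $x+r(t/w)\theta_1\mathbf v$ satisfies Assumption 4, because $|\theta_t-\theta_1|\le w/G$ and $2r/G\le\gamma$.

We will choose the kernels so that the background cancels $\sigma_t$. Each observation feeds moment $j+1$ of the discrepancy into moment $j$, and only moment zero is visible in the record. Damping moment $j+1$ reduces the noise entering moment $j$, which can then be damped more strongly at the same cost. The damping factor can be squared at each level, and this produces the double exponential in (b).

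**The ideal correction.** For $v\in\mathbb R^{J+1}$, let $I_tv$ be the signed measure with moments $v_0,\dots,v_J$ that is supported on the positive nodes if $\lambda_t\ge0$, and on the negative nodes otherwise. On either side, the coefficients of all the Lagrange polynomials have absolute sum at most

$$\sum_{i=0}^J\frac{2^J(4J)^J}{i!\,(J-i)!}\le44^J.\tag{12}$$

Set $q=2^J$, $\Lambda=16\cdot44^J$ and $\epsilon=C_0q\rho^2$, where $C_0\ge1$ is the absolute constant needed for (15) below. Define

$$\Lambda_0=\Lambda,\qquad\Lambda_j=\Lambda^{2^{J-j}}\ \ (1\le j\le J),\qquad\kappa_j=\min\{1,\epsilon\Lambda_j^2\},\qquad\kappa=\kappa_0.$$

Note that $\kappa_j\ge\kappa$, and that $\Lambda_j=\Lambda\prod_{i>j}\Lambda_i$ for $j\ge1$.

Define signed measures on the nodes by $\chi_0=0$ and

$$\begin{aligned}\tilde\chi_t(\theta)&=(1+\theta\xi_t)\chi_{t-1}(\theta),&\tilde s_j(t)&=(\sigma_t+\tilde\chi_t)[j],\\ v_{t,j}&=\kappa\,\sigma_t[j]+(\kappa_j-\kappa)\tilde s_j(t),\qquad&\chi_t&=(1-\kappa)\tilde\chi_t-I_tv_t.\end{aligned}\tag{13}$$

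Put $s_j(t)=(\sigma_t+\chi_t)[j]$. For $0\le j\le J$, substitution gives $s_j(0)=0$ and

$$\tilde s_j(t)=s_j(t-1)+\xi_ts_{j+1}(t-1),\qquad s_j(t)=(1-\kappa_j)\tilde s_j(t).\tag{14}$$

**Size of the correction.** For a function $U$ of the record up to time $t$, write $|U|_t=\|U/\omega_t\|_{L^q}$. We use Rio's inequality [9]: if $q\ge2$ and $\mathbb E[Y'\mid Y]=0$, then

$$\|Y+Y'\|_{L^q}^2\le\|Y\|_{L^q}^2+(q-1)\|Y'\|_{L^q}^2.$$

Uniformly in the record, $\omega_{t-1}/\omega_t=1-\frac14\xi_t\tanh(\lambda_{t-1}/4)+O(\rho^2)$. Let $U,U'$ be determined at time $t-1$, and put $\Xi=(|U|+|U'|)/\omega_{t-1}$. Then $(U+\xi_tU')/\omega_t$ is the sum of $U/\omega_{t-1}$, a martingale difference bounded by $\rho\Xi$, and a remainder $O(\rho^2\Xi)$. Rio's inequality and the triangle inequality give

$$|U+\xi_tU'|_t^2\le(1+\epsilon)|U|_{t-1}^2+\epsilon|U'|_{t-1}^2.\tag{15}$$

Suppose first that $\kappa<1$, so that $\epsilon=\kappa/\Lambda^2\le\kappa_j/2$. Put

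$$S_j=\max_{0\le t\le w}|s_j(t)|_t,\qquad S_\chi=\max_{0\le t\le w}\sum_\theta|\chi_t(\theta)|_t.$$

By (14) and (15),

$$|s_j(t)|_t^2\le(1-\kappa_j)|s_j(t-1)|_{t-1}^2+\epsilon S_{j+1}^2.$$

Hence $S_j^2\le(\epsilon/\kappa_j)S_{j+1}^2$. Also, $S_j=0$ if $\kappa_j=1$. Using (15) once more, we obtain for every $j\le J$

$$S_j\le S_{j+1}/\Lambda_j,\qquad\kappa_j|\tilde s_j(t)|_t\le\sqrt{3\epsilon\kappa_j}\,S_{j+1}\le2\epsilon\Lambda_jS_{j+1}\le2\kappa S_{J+1}/\Lambda.\tag{16}$$

The last step uses $\Lambda_jS_{j+1}\le\Lambda S_{J+1}$, which follows from the first inequality and the choice of the $\Lambda_j$.

By (11), (12) and (16), counting the nodes on both sides,

$$\sum_\theta|I_tv_t(\theta)|_t\le\frac{\kappa\Lambda}8\Big(\eta+\frac{2S_{J+1}}\Lambda\Big).$$

By (15), $|\tilde\chi_t(\theta)|_t\le(1+\epsilon)|\chi_{t-1}(\theta)|_{t-1}$. Since $(1-\kappa)(1+\epsilon)\le1-\kappa/2$, the recursion (13) gives $S_\chi\le\Lambda\eta/4+S_{J+1}/2$. On the other hand, $S_{J+1}\le S_\chi+\eta$ by (11). These two inequalities imply

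$$S_{J+1}\le\Lambda\eta,\qquad\sum_\theta|I_tv_t(\theta)|_t\le\frac{\kappa\Lambda\eta}2,\qquad S_0\le S_1\le\frac{\Lambda\eta}{\Lambda^{q-1}}\le\Lambda\eta\,e^{-q}.\tag{17}$$

Now put $\phi_t=\chi_t/\mathcal L_t$ and $\zeta=e^J\Lambda\eta$. By (10) and the choice of side, $\mathcal L_t\ge e^{|\lambda_t|/2-J}\ge e^{-J}\omega_t/2$ on the support of $I_tv_t$. Since $\phi_t=(1-\kappa)\phi_{t-1}-I_tv_t/\mathcal L_t$, it follows from (17) that

$$\sum_\theta\|\phi_t(\theta)\|_{L^q}\le\zeta,\qquad\sum_\theta\|\phi_t(\theta)-\phi_{t-1}(\theta)\|_{L^q}\le2\kappa\zeta.\tag{18}$$

By Markov's inequality, the event

$$E_t=\{\|\phi_{t-1}\|\le3\zeta,\ \ \|\phi_t-\phi_{t-1}\|\le6\kappa\zeta\}$$

fails with probability at most $2e^{-q}$.

If instead $\kappa=1$, then $s_j(t)=0$ for all $j\le J$, and $v_{t,j}=\sigma_t[j]$. In this case (11) and (12) give $\|\phi_t\|\le\zeta$ on every record, so $E_t$ always holds.

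**Realizing the correction by small steps.** We have $w\kappa\le C_0q\Lambda^2J\le C^J$ and $G\kappa\le C^J$, with $C$ independent of $a$. We can therefore fix $a$ so small that

$$3\zeta\le\frac1{4(J+1)},\qquad72\,G\kappa\,\zeta\,e^{2J}\le1.\tag{19}$$

The ideal background weights are $\bar\beta_t=\mathcal L_t\beta+\chi_t$. They satisfy

$$\bar\beta_t=\tilde\beta_t+u_t,\qquad\tilde\beta_t=(1+\theta\xi_t)\bar\beta_{t-1}=\mathcal L_t(\beta+\phi_{t-1}),\qquad u_t=\mathcal L_t(\phi_t-\phi_{t-1}).$$

By (14), the total mass of $u_t$ is $-\kappa\tilde s_0(t)$. On $E_t$, the first condition in (19) gives $\tilde\beta_t(\theta)\ge\mathcal L_t(\theta)/(6G)$ throughout $\Gamma$.

Suppose $E_t$ holds and $\lambda_t\ge0$. Across the edge from $\theta$ to $\theta+1/G$, transfer the signed amount $-u_t([-1,\theta])$. By (10), $\mathcal L_t(\theta')\le e^{2J}\mathcal L_t(\theta'')$ whenever $\theta'\le\theta''$. The amount transferred is therefore at most $6\kappa\zeta e^{2J}$ times the value of $\mathcal L_t$ at either endpoint.

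By (19), the total outflow from a site $\theta$ is at most $\mathcal L_t(\theta)/(6G)\le\tilde\beta_t(\theta)$. Dividing the outflows by $\tilde\beta_t$ thus defines a nearest-neighbour Markov kernel $\mathsf K_t$. The transfers telescope, so $\tilde\beta_t\mathsf K_t$ equals $\bar\beta_t$ except at $\theta=1$, where the discrepancy has size $\kappa|\tilde s_0(t)|$.

If $E_t$ holds and $\lambda_t<0$, use the mirror image of this construction. If $E_t$ fails, let $\mathsf K_t$ be the identity.

**Comparing the records.** Define the actual background weights by $\beta_0=\beta$ and $\beta_t=((1+\theta\xi_t)\beta_{t-1})\mathsf K_t$. Then $\beta_t(\theta)$ is the joint probability of the record and the label $\theta_{t+1}=\theta$, divided by the reference probability of the record.

Markov kernels contract $\|\cdot\|$, and $1+\theta\xi_t$ is nonnegative with conditional mean one. For every $t'\le w$ we therefore have

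$$\mathbb E\|\beta_{t'}-\bar\beta_{t'}\|\le\sum_{t\le w}\mathbb E\big[\kappa|\tilde s_0(t)|+\|u_t\|\mathbf 1_{E_t^c}\big]\le w\kappa\,C^Je^{-q/2}\le C^Je^{-q/2}.\tag{20}$$

For the first summand we used (16), (17) and $\|\omega_t\|_{L^2}\le C^J$. For the second we used $\mathcal L_t\le e^{|\lambda_t|+J}$, together with (10), (18) and Hölder's inequality with exponents $4,4,2$. When $\kappa=1$, both summands vanish.

The likelihood ratios of the records under $H^1$ and $H^0$ differ by

$$\tfrac12\big(s_0(w)+(\beta_w-\bar\beta_w)[0]\big).$$

By (17) and (20), their total variation distance is at most $C^Je^{-q/2}\le e^{-q/4}$ for $J\ge J_0$. If $2^J\ge4/\Delta$, then $q\rho^2\ge1$, so $\kappa=1$ and the distance is zero.

Finally, the last background label under $H^1$ has law $\mathbb E\beta_{w-1}$. By (20), this is within $C^Je^{-q/2}$ of $\beta+\mathbb E\chi_{w-1}$. The function $f(x+r\theta\mathbf v)$ vanishes at the nodes, so the background changes the gap in (9) by at most $rC^Je^{-q/2}$. The fixed labels contribute at least $cr/J$. Hence (9) holds, with a smaller $c$, once $J_0$ is large. □

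**Proof of the lower bound in Theorem 1.** We start with two elementary bounds.

First, compare the constant strategy $x$ with one that moves to $x\pm\Delta\mathbf v$ in the last round, with a fair sign drawn in advance. The records have the same law, and the two cohort distributions are always at distance $\Delta$. Thus

$$R\ge\Delta/2.\tag{21}$$

Second, let the whole cohort either stay at $x$ or follow a ramp of slope $\Delta$ for the last $w$ rounds. The Kullback–Leibler divergence is at most $Nk^2w^3\Delta^2$. For any fixed $N_0$ and small $\Delta$, Le Cam's two-point bound [11] with $w\asymp(N\Delta^2)^{-1/3}$ gives $R\ge c\Delta^{1/3}$ whenever $N<N_0$.

Now put $\ell=\log(e+N\Delta^{d/3})$ and $J=\lceil C_1J_*\rceil$, with $C_1$ large. If $\Delta J>c_0$, then (21) already proves the claim. Otherwise apply Proposition 1 as follows.

- If $J_*=M$, then $M=\ell$ and $J\ge C_1\ell$. Use (a).
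- If $J_*<M$ and $M=\ell$, then $J\ge\log(\Delta/\gamma)$ and $2^J\ge C_1\ell$. Use (b).
- If $J_*<M$ and $M=1/\Delta$, then $J\ge\log(\Delta/\gamma)$ and $2^J\ge4/\Delta$. Use (c).

In every case, $J^{2+d/3}e^\ell\tau$ can be made smaller than any prescribed constant by increasing $C_1$.

Let $C_2$ be a large integer. Since $J\le2C_1\log(e+N)$, we can choose $N_0$ so that $N\ge C_2J^2$ whenever $N\ge N_0$. Take

$$\min\{\lceil cr^{-d}\rceil,\ \lfloor N/(C_2J^2)\rfloor\}$$

central points $x_i$ at mutual distance at least $2r$, and divide the cohort evenly among them. The group sizes satisfy

$$C_2J^2\le n_i\le C(J^2+Nr^d)\le CJ^{2+d/3}e^\ell.$$

Choosing $C_1$ after $C_2$, we obtain $n_i\tau\le1/2$.

Give each group an independent fair bit $h_i$, and let its members be independent copies of $H^{h_i}$ centred at $x_i$. The corresponding functions $f_i$ have disjoint supports, so every signed sum of them is 1-Lipschitz. Consequently,

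$$\mathcal W(\hat\mu,\mu)\ge\sum_i|\hat\mu(f_i)-\mu(f_i)|.$$

Let $g_i\ge cr/J$ be the gap in (9). The quantity $N\mu(f_i)/n_i$ is an average of $n_i$ independent variables in $[0,r/4]$. For large $C_2$, Chebyshev's inequality places it within $g_i/4$ of its mean given $h_i$ with probability at least $7/8$.

Every test of $h_i$ errs with probability at least $(1-n_i\tau)/2\ge1/4$. Apply this to the test that selects the mean nearer to $N\hat\mu(f_i)/n_i$. With probability at least $1/8$, we then have $|\hat\mu(f_i)-\mu(f_i)|\ge n_ig_i/(4N)$. Summing over the groups gives

$$R\ge cr/J\ge c(\Delta/J_*^2)^{1/3}.\qquad\blacksquare$$

## 6 Extensions and Remarks

**Exact non-identification.** Take $\gamma=\Delta$ small and $J\asymp\log(1/\Delta)$ in Proposition 1(c). This gives two populations with identical laws of the record, whose distributions of $p_T$ are at distance at least $c\Delta^{1/3}\log^{-2/3}(1/\Delta)$. One of them has no feedback. So no test of the hypothesis $\gamma=0$ has power exceeding its level against the other, at any cohort size.

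**Suspending feedback.** The proof of (8) uses Assumption 4 only after time $t_0$, and only requires the plan to be determined at that time. The rate $(\Delta/M^2)^{1/3}$ is therefore still attainable if the path over the last $C(M/\Delta^2)^{1/3}$ rounds is fixed when those rounds begin. Earlier feedback may be unrestricted.

**Related work on populations of parameters.** Estimating the distribution of true scores goes back to Lord [5]. The static Wasserstein rates are due to Tian, Kong and Valiant [10] and to Vinayak, Kong, Valiant and Kakade [13]. Vinayak, Kong and Kakade [12] study change between two occasions with repeated trials at each, and Lee and Kennedy [4] study smooth populations. These models take the trials to be independent given the parameters.

Localization followed by polynomial approximation is the method of Han, Jiao and Weissman [2]. Moment-matched priors, as in Proposition 1(a), are standard in that literature. The additions here are the positive-product estimator, the signed sampling lemma and the cancellation argument of Proposition 1(b) and (c). We know of no earlier minimax rate for this problem with feedback.

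**Related work on feedback.** Separating heterogeneity from dependence on past outcomes is a classical problem in panel data [3]. Bonhomme, Dano and Graham [1] show that unrestricted feedback into a covariate can prevent point identification in binary panels of any fixed length. In their model the individual effect does not change over time. Here the feedback moves the latent parameter itself, at bounded speed. The use of successively faster damping rates in (13) is in the spirit of high-gain cascade designs in control theory.

**Limits of the result.** We have not determined how the constants depend on $B$ and $\delta$. The estimators use $\Delta$, and the second also uses $\gamma$. We make no claim about their running time. The theorem concerns the final round and does not cover $T<1/\Delta$ or unknown visit probabilities.

## 7 Significance for Education

With $k=2$ and a guess/slip channel, $\mu$ is the distribution of current mastery probabilities in a class. The parameter $\gamma$ bounds how much each change in mastery can depend on the student's earlier right and wrong answers.

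### 7.1 A Worked Illustration

The table gives the order of $R$ for $k=2$ as $\Delta\to0$.

| Cohort | No feedback, $\gamma=0$ | Weak feedback, $\gamma=\Delta^2$ | Unrestricted, $\gamma=\Delta$ |
|---|---|---|---|
| $N\le\Delta^{-1/3}$ | $\Delta^{1/3}$ | $\Delta^{1/3}$ | $\Delta^{1/3}$ |
| $N\asymp1/\Delta$ | $\Delta^{1/3}(\log\frac1\Delta)^{-2/3}$ | $\Delta^{1/3}(\log\frac1\Delta)^{-2/3}$ | $\Delta^{1/3}(\log\log\frac1\Delta)^{-2/3}$ |
| $N\ge e^{2/\Delta}$ | $\Delta$ | $\Delta^{1/3}(\log\frac1\Delta)^{-2/3}$ | $\Delta^{1/3}(\log\frac1\Delta)^{-2/3}$ |

### 7.2 Design Implications

With unrestricted feedback, tracking each student separately and reporting the distribution of the estimates is within a factor $O(\log^{2/3}(1/\Delta))$ of minimax at every class size. Improving on the rate $\Delta^{1/3}$ by a large factor $F$ requires $\log\log N\gtrsim F^{3/2}$, when it is possible at all. If learning in a final assessment period does not depend on the answers given during it, the requirement falls to $\log(N\Delta^{1/3})\gtrsim F^{3/2}$, for $F$ up to order $\Delta^{-2/3}$.

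### 7.3 A Caution about Large Data Sets

A model without feedback can reproduce the law of the response data exactly and still misstate the distribution of mastery by nearly $\Delta^{1/3}$. In the worst case, a claim of much finer resolution must rest on an assumption about how students learn that the responses cannot verify.

## AI-Assistance Disclosure

This paper was written by Claude, an AI system made by Anthropic. Its proofs have not been refereed or machine-checked.
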